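# THE RISK OF COMPARISON GRAPH TRUNCATION VIA WIN COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Language models are often ranked by fitting Bradley–Terry scores to pairwise judgments. When each comparison is repeated, those with weak agreement can be dropped before fitting. A recent theorem gives the limiting ranking error of this procedure and its unique optimal threshold. The existing proof first localizes and linearizes the estimator to find its joint Gaussian limit. We give a simpler proof that uses only the order of the fitted scores. Specifically, a short deterministic inequality shows that this order agrees with the order of net wins, up to a negligible margin. The scalar central limit theorem then gives the limiting error, and one integer identity gives the optimal threshold. No additional assumption is needed.

## 1 INTRODUCTION

Pairwise comparison is a common way to evaluate large language models (LLMs) on open-ended tasks. An LLM judge may change its verdict when it is shown the same responses again, so it is natural to keep only the comparisons on which repeated calls largely agree. Anonymous (2026) analyzes this truncation rule for the ridge-penalized Bradley–Terry (BT) estimator. The main theorem of that paper computes the limiting Kendall error and shows that the best threshold is about two thirds of the votes.

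Most of its proof concerns the size of the fitted scores. A uniform Taylor expansion of the objective and a convexity argument confine the estimator to a shrinking ball. A second expansion linearizes the gradient. Inverting a random matrix and applying a multivariate central limit theorem then gives the law of the score vector.

However, Kendall error depends only on the signs of score differences. If all pairs are compared equally often, these signs are known exactly: BT ranks the models by their win totals (Zermelo, 1929; Ford, 1957). Truncation makes the comparison counts unequal, but their ratios tend to one. We show that the classical argument tolerates this imbalance. This replaces the localization, both expansions, and all of the matrix analysis.

### 1.1 Contributions and Paper Organization

- **Method.** We bound the lead in net wins that the BT ranking can overturn (Lemma 3). The bound holds for every dataset and does not involve the penalty.
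- **Theory.** We deduce the full main theorem of Anonymous (2026). The only outside tools are the weak law of large numbers, the scalar central limit theorem, and Slutsky's lemma.

Section 2 defines the estimator and Section 3 states the theorem. Appendix A contains the whole proof. Appendix B, which that proof does not use, also recovers the original paper's auxiliary theorem on connected graphs.

### 1.2 Related Work

**Truncation of repeated comparisons.** The model and Theorem 1 are due to Anonymous (2026), whose proof is the only earlier one we know. Net wins appear there in the linear approximation to the estimator, and ranking by net wins serves as a numerical check. Like that paper, we locate the optimum by taking first differences, although we shorten this step by a factorization. A similar rule of keeping the outer thirds is known in regression with a uniform predictor (Gelman & Park, 2009).

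**BT scores and win totals.** The agreement of the two orders in balanced tournaments goes back to Zermelo (1929) and Ford (1957). Closest to our argument is Szczecinski (2026, Proposition 1), who allows a ridge penalty and treats two players who meet every other opponent equally often. That proof subtracts two likelihood equations and uses monotonicity. Lemma 3 uses the same subtraction and adds an error bound for unequal counts.

**Asymptotics of BT estimation.** Asymptotic normality of the unpenalized estimator under the BT model is studied by Simons & Yao (1999) for many items and by Wu et al. (2022) for a fixed number. We use neither result. Examining the equations at the largest coordinates is the usual discrete maximum principle, and arguments of this kind appear in the consistency proof of Simons & Yao (1999). The representation of votes by uniform points in Lemma 2 is the billiard-table argument of Bayes (1763).

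## 2 METHODS: TRUNCATION, NET WINS, AND RANKING

There are $n$ models and $m$ prompts. For each prompt $s$ and pair $i<j$, a judge casts $K$ binary votes, of which $U_{sij}$ favor model $i$. Fix an integer $K/2<h\le K$. Truncation at threshold $h/K$ keeps the unit $(s,i,j)$ if one model receives at least $h$ votes. We record the result as

$$Z_{sij}=\mathbf 1\{U_{sij}\ge h\}-\mathbf 1\{U_{sij}\le K-h\},$$

and set $Z_{sji}=-Z_{sij}$ and $Z_{sii}=0$. The number of retained units for a pair and the net wins of a model are

$$N_{ij}=\sum_{s=1}^m Z_{sij}^2,\qquad B_i=\sum_{j=1}^n\sum_{s=1}^m Z_{sij}.$$

The BT model (Bradley & Terry, 1952) gives a retained outcome $z=\pm1$ the probability $e^{zx/2}/(2\cosh(x/2))$, where $x=\theta_i-\theta_j$. For $\lambda>0$, the penalized estimator is therefore

$$\widehat\theta=\underset{\sum_i\theta_i=0}{\arg\max}\Big\{\frac12\sum_i B_i\theta_i-\sum_{i<j}N_{ij}\log\Big(2\cosh\frac{\theta_i-\theta_j}{2}\Big)-\frac\lambda2\|\theta\|_2^2\Big\}.\tag{1}$$

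The objective is strictly concave and at most $-\lambda\|\theta\|_2^2/2$, so it has exactly one maximizer.

## 3 THEORETICAL ANALYSIS: THE LIMITING RISK OF TRUNCATION

Let $\theta^\star$ be a centered vector of distinct target scores, and write $\Delta_{ij}=\theta_i^\star-\theta_j^\star$. Each unit independently draws a win probability $Q_{sij}$ from the density

$$f_{ij}(q)=1+\frac{\Delta_{ij}}{\sqrt m}(2q-1),\qquad q\in[0,1],\tag{2}$$

where $m\ge\max_{i,j}\Delta_{ij}^2$. Given these probabilities, all votes are independent, and each vote in unit $(s,i,j)$ favors $i$ with probability $Q_{sij}$. The risk is the expected normalized Kendall error,

$$\mathcal R_{m,K}(h/K)=\binom n2^{-1}\sum_{(i,j):\,\Delta_{ij}>0}\Big(\mathbb P[\widehat\theta_i<\widehat\theta_j]+\frac12\mathbb P[\widehat\theta_i=\widehat\theta_j]\Big).\tag{3}$$

With $\Phi$ the standard normal distribution function, put $t_h=h/(K+1)$ and

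$$F_K(t)=\binom n2^{-1}\sum_{i<j}\Phi\Big(-\frac{K+1}{K+2}\sqrt n\,|\Delta_{ij}|\,t\sqrt{1-t}\Big).$$

**Theorem 1** (Limiting risk and optimal threshold; Anonymous, 2026)**.** *Let $n\ge2$, $K\ge1$, $\lambda>0$, and the distinct centered scores $\theta^\star$ be fixed. Under equation 2, every integer $K/2<h\le K$ satisfies*

$$\lim_{m\to\infty}\mathcal R_{m,K}(h/K)=F_K(t_h).\tag{4}$$

*Among these integers, the limit has the unique minimizer $h^\star=\lfloor(2K+3)/3\rfloor$.*

The original statement assumes $K\ge4$, which is exactly the range in which $h^\star<K$.

The proof in Appendix A compares two scales. The difference $B_i-B_j$ is a sum of independent bounded variables and fluctuates on the scale $\sqrt m$. The BT ranking can overturn only a lead of size $o_{\mathbb P}(\sqrt m)$. Hence the limiting error for a pair is the limiting probability that $B_i-B_j$ has the wrong sign.

## REFERENCES

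Anonymous. Ranking large language models via comparison graph truncation. Manuscript under review for ICLR 2027, 2026.

Thomas Bayes. An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society of London*, 53:370–418, 1763.

Ralph Allan Bradley and Milton E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39(3-4):324–345, 1952.

L. R. Ford, Jr. Solution of a ranking problem from binary comparisons. *The American Mathematical Monthly*, 64:28–33, 1957.

Andrew Gelman and David K. Park. Splitting a predictor at the upper quarter or third and the lower quarter or third. *The American Statistician*, 63(1):1–8, 2009.

Gordon Simons and Yi-Ching Yao. Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *The Annals of Statistics*, 27(3):1041–1060, 1999.

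Leszek Szczecinski. Ranking by points and ordinal models. *arXiv preprint arXiv:2608.23859*, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Weichen Wu, Brian W. Junker, and Nynke M. D. Niezink. Asymptotic comparison of identifying constraints for Bradley–Terry models. *arXiv preprint arXiv:2205.04341*, 2022.

Ernst Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 29:436–460, 1929.

## A PROOF OF THEOREM 1

We compute two moments of a unit, compare the BT order with the order of net wins, and then pass to the limit. Fix $h$ and write

$$r=2(1-t_h)>0,\qquad \mu=\frac{rh}{K+2}.$$

**Lemma 2** (Moments of a unit)**.** *For $i\ne j$, we have $\mathbb E[Z_{sij}]=\mu\Delta_{ij}/\sqrt m$ and $\mathbb E[Z_{sij}^2]=r$.*

*Proof.* By antisymmetry, assume $i<j$. Put $\eta=\Delta_{ij}/\sqrt m$ and drop the indices. Generate the votes from $K$ independent uniform points in $[0,1]$, independent of $Q$, with each point below $Q$ voting for $i$. If $V$ is the $h$th smallest point, then $Z=1$ exactly when $V<Q$. Equation 2 gives $\mathbb P[Q>v]=(1-v)+\eta v(1-v)$. Hence, for two further independent uniform points $W$ and $W'$,

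$$\mathbb P[Z=1]=\mathbb P[V<W]+\eta\,\mathbb P[W'<V<W]=\frac{K+1-h}{K+1}\Big(1+\eta\frac{h}{K+2}\Big).$$

The last equality holds because all orderings of the points are equally likely. Indeed, $W$ falls in one of $K+1$ gaps, of which $K+1-h$ lie above $V$. Given $V<W$, the point $W'$ falls in one of $K+2$ gaps, of which $h$ lie below $V$.

Exchanging the two models gives $\mathbb P[Z=-1]$ by the same formula with $-\eta$. The difference and the sum of these probabilities are the two moments. □

**The BT order and net wins.** Let $N_-$ and $N_+$ be the smallest and largest of the counts $N_{ij}$ with $i\neq j$. Define the margin

$$M=n\Big(\frac{N_+}{N_-}-1\Big)\max_k B_k,$$

with $M=\infty$ if $N_-=0$.

**Lemma 3** (A lead larger than $M$ is never overturned)**.** *For every dataset and all $i,j$, if $\widehat\theta_i\le\widehat\theta_j$, then $B_i-B_j\le M$.*

*Proof.* Centering a vector preserves its likelihood and does not increase its norm. Thus $\widehat\theta$ maximizes the objective in equation 1 over all of $\mathbb R^n$. Setting the partial derivatives to zero gives

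$$B_i=\sum_{k=1}^n N_{ik}T_{ik}+2\lambda\widehat\theta_i,\qquad T_{ik}=\tanh\frac{\widehat\theta_i-\widehat\theta_k}{2}.\tag{5}$$

Assume $N_->0$, and let $T=\max_{k,l}|T_{kl}|$. If model $a$ has the largest fitted score, then $\widehat\theta_a\ge0$, every $T_{ak}$ is nonnegative, and one of them equals $T$. Equation 5 for this model yields

$$N_-T\le B_a\le\max_kB_k.\tag{6}$$

Next, replacing each $N_{ik}$ in equation 5 by $\bar N=(N_++N_-)/2$ changes the sum by at most $n(N_+-N_-)T/2$, since $T_{ii}=0$. Subtracting the equations for $i$ and $j$ therefore gives

$$B_i-B_j\le\bar N\sum_{k=1}^n(T_{ik}-T_{jk})+2\lambda(\widehat\theta_i-\widehat\theta_j)+n(N_+-N_-)T.$$

If $\widehat\theta_i\le\widehat\theta_j$, the first two terms are nonpositive because $\tanh$ is increasing. The third is at most $M$ by equation 6. □

We use the following case of the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27). Suppose that for each $m$ the variables $X_{m1},\dots,X_{mm}$ are i.i.d. with values in $[-1,1]$, and that their variance tends to $r$. Then $m^{-1/2}\sum_s(X_{ms}-\mathbb E X_{ms})\Rightarrow\mathcal N(0,r)$.

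*Proof of Theorem 1.* By Lemma 2 and the central limit theorem,

$$S_{ij}:=\frac1{\sqrt m}\sum_{s=1}^mZ_{sij}\Rightarrow\mathcal N(\mu\Delta_{ij},r)\qquad(i\ne j),\tag{7}$$

and these sums are independent across unordered pairs. In particular, every $B_k/\sqrt m=\sum_{l\ne k}S_{kl}$ is bounded in probability. Also, $N_{ij}\sim\mathrm{Binomial}(m,r)$, so $N_{ij}/m\to r$ and $N_+/N_-\to1$ in probability. It follows that $M/\sqrt m\to0$ in probability.

Fix a pair with $\Delta_{ij}>0$. Then

$$D:=\frac{B_i-B_j}{\sqrt m}=2S_{ij}+\sum_{k\ne i,j}(S_{ik}-S_{jk})\Rightarrow\mathcal N(n\mu\Delta_{ij},\,2nr),$$

where the mean uses $\Delta_{ik}-\Delta_{jk}=\Delta_{ij}$ and the variance is $4r+2(n-2)r$. Lemma 3, applied to $(j,i)$ and to $(i,j)$, gives

$$\mathbb P\Big[D<-\frac M{\sqrt m}\Big]\le\mathbb P[\widehat\theta_i<\widehat\theta_j]\le\mathbb P[\widehat\theta_i\le\widehat\theta_j]\le\mathbb P\Big[D\le\frac M{\sqrt m}\Big].$$

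By Slutsky's lemma, both outer probabilities converge to

$$\Phi\Big(-\frac{n\mu\Delta_{ij}}{\sqrt{2nr}}\Big)=\Phi\Big(-\frac{K+1}{K+2}\sqrt n\,\Delta_{ij}\,t_h\sqrt{1-t_h}\Big).$$

The summand in equation 3 lies between the two inner probabilities, so averaging over pairs proves equation 4.

Finally, $F_K(t_h)$ is a strictly decreasing function of $g(h)=h^2(K+1-h)=(K+1)^3t_h^2(1-t_h)$, and

$$4\,[g(h)-g(h-1)]=(2h-1)(4K+7-6h)-1.$$

For an integer $h\ge2$, the right side is positive if $6h\le4K+6$, that is, if $h\le h^\star$. Otherwise it is negative. Thus $g$ strictly increases up to $h^\star$ and strictly decreases afterwards. Since $h^\star=\lfloor2K/3\rfloor+1$ lies in $(K/2,K]$, it is the unique minimizer of the limiting risk. □

## B CONNECTED COMPARISON GRAPHS

Anonymous (2026, Theorem 3) also finds the joint law of the scores when only the edges of a fixed connected graph $G$ are compared. We did not need this result, but equation 5 gives a short proof of it as well. Set $Z_{sij}=0$ for pairs that are not edges, so that equation 5 remains valid. Let $e_1,\dots,e_n$ be the coordinate vectors, let $L=\sum_{\{i,j\}\in G}(e_i-e_j)(e_i-e_j)^\top$ be the Laplacian, and let $L^\dagger$ be its pseudoinverse. By connectivity, $L^\dagger Lu=u$ for every centered vector $u$.

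**Proposition 4** (Score limit on a connected graph; Anonymous, 2026)**.** *For every integer $K/2<h\le K$,*

$$\sqrt m\,\widehat\theta\Rightarrow\mathcal N\Big(\frac{2h}{K+2}\theta^\star,\ \frac4rL^\dagger\Big).$$

*Proof.* Equation 7 and the limit $N_{ij}/m\to r$ hold on every edge. Hence

$$\frac{B}{\sqrt m}=\sum_{\{i,j\}\in G}S_{ij}(e_i-e_j)\Rightarrow\mathcal N(\mu L\theta^\star,rL).$$

For an edge with $\widehat\theta_i>\widehat\theta_j$, sum equation 5 over $A=\{k:\widehat\theta_k\ge\widehat\theta_i\}$. Terms from edges inside $A$ cancel, and terms from edges leaving $A$ are nonnegative. Moreover, $\sum_{k\in A}\widehat\theta_k\ge0$, because $A$ indexes the largest coordinates of a centered vector. Therefore

$$0\le N_{ij}T_{ij}\le\sum_{k\in A}B_k\le\|B\|_1=O_{\mathbb P}(\sqrt m).$$

On every edge we thus have $T_{ij}=O_{\mathbb P}(m^{-1/2})$, and so $\widehat\theta_i-\widehat\theta_j=2\operatorname{artanh}T_{ij}=2T_{ij}+o_{\mathbb P}(m^{-1/2})$. Connectivity and centering give $\widehat\theta=O_{\mathbb P}(m^{-1/2})$. Equation 5 now reads

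$$\frac B{\sqrt m}=\frac r2L\sqrt m\,\widehat\theta+o_{\mathbb P}(1).$$

Multiplying by $(2/r)L^\dagger$ and using $\mu/r=h/(K+2)$ completes the proof. □

For $i\neq j$, put $\mathsf R_{ij}=(e_i-e_j)^\top L^\dagger(e_i-e_j)>0$. By Proposition 4, $\sqrt m(\widehat\theta_i-\widehat\theta_j)$ has a normal limit with mean $2h\Delta_{ij}/(K+2)$ and variance $4\mathsf R_{ij}/r$. The limiting risk on $G$ is therefore

$$\binom n2^{-1}\sum_{i<j}\Phi\Big(-\frac{h\,|\Delta_{ij}|}{K+2}\sqrt{\frac r{\mathsf R_{ij}}}\Big),$$

which is the remaining assertion of that auxiliary theorem.
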